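# A temperature window free of spurious resting states in Hebbian networks with slow depression and facilitation at small extensive load

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebbian network with static synapses comes to rest in mixture and spin-glass states as well as in its stored patterns. We prove that short-term plasticity can remove all these false resting states. We study the fully connected stochastic network of binary neurons with depressing and facilitating synapses considered by Mejias and Torres, storing $M=\alpha N$ random patterns. We assume throughout that recovery from depression is sufficiently slow and that the load $\alpha>0$ is sufficiently small.

At every positive temperature, depression then imposes a *minimum overlap*: up to an arbitrarily small error, the network can rest only where each overlap is zero or above a positive threshold. It leaves any other state within $O(\log(1/\alpha))$ steps, with probability exponentially close to one. For every strength of pure depression we give an explicit temperature window in which the resting states are exactly the $M$ memories and their reverses, each held for an exponentially long time. With facilitation we obtain such a window when sustained firing depletes the synapse strongly, and we locate both of its ends to leading order. Non-stationary attractors are not excluded.

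## 1 Introduction and model

An attractor network reports that it has recalled something by ceasing to move (Hopfield, 1982). With Hebbian weights this report is unreliable, because the network also settles in states that were never stored. According to the classical theory, thermal noise removes the mixtures of patterns above $T\simeq0.46$, but at extensive load spin-glass states survive at every temperature at which recall is possible (Amit et al., 1985, 1987). Rigorous constructions of mixtures can be found in Newman (1988) and Gayrard (2025). The usual remedies alter the weights, by unlearning (Hopfield et al., 1983) or by adding asymmetry. The second is due to Parisi (1986), who proposed that a failed recall should reveal itself by never settling.

Real synapses depress and facilitate with presynaptic activity (Tsodyks et al., 1998). The consequences for memory have mostly been studied through steady-state equations (Bibitchkov et al., 2002; Torres et al., 2002; Matsumoto et al., 2007; Otsubo et al., 2011; Mejias et al., 2012). In this way Mejias and Torres (2009) found that facilitation can compensate for depression and restore the capacity of static synapses, though not exceed it. Their work raises the question of whether dynamic synapses can make a network a better store of static patterns in some respect that steady-state equations do not detect.

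Dynamic synapses are known to destabilize fixed points in networks with a few patterns (Pantic et al., 2002; Torres et al., 2007; Otsubo et al., 2010). The work closest to ours is that of Murata et al. (2014). In simulations at extensive load they saw spurious states oscillate under depression while memory states stayed still. We know of no published theorem that covers all states of the network, or that says for which parameters the separation is complete.

Here we give such a theorem for the stochastic network itself, when recovery is slow and the load is small but extensive. At every positive temperature, a resting state involves a bounded number of patterns, each with an overlap above a threshold (Theorem 1). In a window of temperatures there is room for only one such overlap, and the resting states are exactly the memories. We prove this for pure depression of any strength (Theorem 2) and for facilitating synapses with strong depletion (Theorem 3). The second class contains synapses with the balance that Mejias and Torres found optimal. Static synapses have no such window (Proposition 3).

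We use the model of Mejias and Torres (2009). There are $N$ neurons $s_j\in\{0,1\}$ and $M=\alpha N$ independent unbiased patterns $\xi^\mu\in\{0,1\}^N$. Put $\epsilon_j=(2\xi_j^\mu-1)_{\mu\le M}$ and $\omega_{ij}=\epsilon_i\cdot\epsilon_j/N$. Neuron $j$ transmits $y_j=x_jF_js_j$, and neuron $i$ has threshold $\frac12\sum_{j\ne i}\omega_{ij}$. The neurons are updated in parallel at temperature $T=1/\beta>0$:

$$
P[s_i(t+1)=1]=r(H_i(t)),\qquad r(h)=\frac{1+\tanh\beta h}{2},\qquad H_i=\sum_{j\neq i}\omega_{ij}(2y_j-1). \tag{1}
$$

With $U=U_{SE}$, $\gamma=U\tau_{rec}>0$ and $\tau=\tau_{fac}$, the synapses obey

$$
\begin{aligned}
x_j(t+1)&=x_j(t)+U\Big[\frac{1-x_j(t)}{\gamma}-y_j(t)\Big],\\
F_j(t+1)&=F_j(t)+\frac{1-F_j(t)}{\tau}+[1-UF_j(t)]\,s_j(t).
\end{aligned} \tag{2}
$$

Either $\tau\ge1$, or $\tau=0$, which means $F_j\equiv1$. For small $U$ the ranges $x_j\in[0,1]$ and $F_j\in[1,1+\tau]$ are invariant, and we take initial states in them.

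Writing $\langle\cdot\rangle$ for the average over sites, define the overlap vector

$$
m(t)=\langle\epsilon\,(2y(t)-1)\rangle\in\mathbb R^M,\qquad\text{so that}\qquad H_i=\epsilon_i\cdot m-\alpha(2y_i-1). \tag{3}
$$

Let $|\cdot|$ be the Euclidean norm and $\ell=\log(1/\alpha)$. Given constants $\delta$ and $C_0$, the network **rests at time $t$** if

$$
|m(t')-m(t)|\le\delta\qquad\text{for } t\le t'\le t+\lceil C_0\ell\rceil .
$$

This is a macroscopic notion, since single neurons keep fluctuating.

The phrase **for slow recovery and small load** has the following meaning. Fix $\beta,\gamma,\tau$ and any tolerances in the statement. Then there is $U_0>0$, and for each $U\in(0,U_0]$ there is $\alpha_0>0$, such that the statement holds with probability tending to one over the patterns when $N\to\infty$ and $M/N$ tends to a limit in $(0,\alpha_0)$. All other probabilities refer to the dynamics, with the patterns fixed.

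## 2 Mean-field analysis

Consider a neuron with constant input $h$. For small $U$, its resource $x$ settles near $X(h)$ and its mean output near $Y(h)$, where

$$
\varphi=r\,(1+\tau r),\qquad X=\frac1{1+\gamma\varphi},\qquad Y=X\varphi,\qquad g=Y(\infty)=\frac{1+\tau}{1+\gamma(1+\tau)} .
$$

The number $g$ is the $U\to0$ limit of the steady efficacy in Mejias and Torres (2009), whose optimal balance is $g=1$. Define

$$
\psi(h)=Y(h)-Y(-h),\qquad d(h)=X(h)\varphi'(h)+X(-h)\varphi'(-h).
$$

Here $\psi'$ is the gain for static perturbations, and $d$ is the gain for perturbations too fast for $x$ to follow. Since $Y'=X^2\varphi'$, we have $d>\psi'$. With $\mathsf E$ the average over a uniform $\epsilon\in\{\pm1\}^M$, put

$$
\Phi(m)=\mathsf E[\epsilon\,\psi(\epsilon\cdot m)],\qquad J(m)=\mathsf E[d(\epsilon\cdot m)\,\epsilon\epsilon^T],\qquad D(m)=\mathsf E\,d(\epsilon\cdot m).
$$

These maps are Lipschitz uniformly in $M$, and $|\Phi|\le g$ by Bessel's inequality. We will show that rest requires $\Phi(m)\approx m$ and $D(m)\lesssim1$.

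The two requirements are linked through

$$
\Gamma(h,b)=\frac{d(h+b)+d(h-b)}2-\frac{\psi(h+b)-\psi(h-b)}{2b},
$$

extended continuously by $\Gamma(h,0)=d(h)-\psi'(h)>0$. Averaging first over the single sign $\epsilon^\mu$ gives the identity

$$
\Phi^\mu(m)=m^\mu\big[D(m)-\mathsf E\,\Gamma(\epsilon\cdot m-\epsilon^\mu m^\mu,\,|m^\mu|)\big]. \tag{4}
$$

We define the **minimum overlap** as

$$
b_*=\sup\{b_0:\ \Gamma(h,b)>0\text{ for all }h\in\mathbb R,\ 0\le b\le b_0\}.
$$

To estimate it, use the scaled field $u=2\beta h$. Let $\sigma(u)=1/(1+e^{-u})$ and $w(u)=\gamma\sigma(u)[1+\tau\sigma(u)]=\gamma\varphi(h)$. Then

$$
1-\sigma\le w'/w\le2(1-\sigma). \tag{5}
$$

When $\gamma(1+\tau)>1$, define $\Lambda$ by $w(-\Lambda)=1$. Since $w\ge\gamma(1+\tau)\sigma^2$, the number $\Lambda$ tends to infinity with $\gamma(1+\tau)$. This is what we mean by strong depletion.

**Lemma 1.**

(a) *For all parameters, $b_*>0$.*

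(b) *If $\tau=0$, then $2\beta b_*=u_*$, where $u_*>0$ solves $\sinh u_*/u_*=1+\gamma/2$. Moreover, $\Gamma(0,b)$ has the sign of $b_*-b$.*

(c) *If $\Lambda$ exceeds an absolute constant, then $2\beta b_*\ge\Lambda$.*

*Proof.* Let $v=2\beta b$. For an interval of length $2v$, with subscripts $1,2$ denoting values at its ends, set

$$
\mathcal I=\frac12\Big[\frac{w_1'}{1+w_1}+\frac{w_2'}{1+w_2}\Big]-\frac{w_2-w_1}{2v(1+w_1)(1+w_2)} .
$$

Then $\gamma\Gamma/(2\beta)$ is the sum of $\mathcal I$ over $[u-v,u+v]$ and its mirror image. Direct differentiation gives

$$
w'''=\gamma\sigma(1-\sigma)\big[1-6\sigma+6\sigma^2+2\tau\sigma(4-15\sigma+12\sigma^2)\big],
$$

which is positive for $|u|\ge2$. If the intervals avoid $(-2,2)$, convexity of $w'$ gives $(w_2-w_1)/(2v)\le(w_1'+w_2')/2$, so both values of $\mathcal I$ are positive. For $v\le1$ the remaining centres satisfy $|u|\le3$, and (a) follows by continuity at $v=0$.

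For (c), it remains to treat intervals that meet $(-2,2)$ and have $v\le\Lambda$. If $v\le8$, both intervals lie in $[-18,18]$, where $w\ge e^{(\Lambda-18)/2}$ by (5). The first term of $\mathcal I$ is then at least $\sigma(-18)/2$. The second is an average of $w'/(1+w)^2\le2/w$, and so is smaller when $\Lambda$ is large.

If $8<v\le\Lambda$, one of the four endpoints lies in $[-\Lambda,0]$, where $w'/(1+w)\ge1/4$. The first terms then add up to at least $1/8$, and the second terms to at most $1/v<1/8$.

For (b), put $c_\gamma=(g+1/g)/2$. When $\tau=0$,

$$
Y=g\,\sigma(u-\log g),\qquad\psi=\frac{g\sinh u}{c_\gamma+\cosh u},\qquad d=\frac{\beta(1+g)}{c_\gamma+\cosh u}. \tag{6}
$$

Multiplying $\Gamma$ by $\beta^{-1}[c_\gamma+\cosh(u+v)][c_\gamma+\cosh(u-v)]$ gives

$$
(c_\gamma+\cosh v)\Big[1+g-2g\frac{\sinh v}v\Big]+(\cosh u-1)\Big[(1+g)\cosh v-(1+g^2)\frac{\sinh v}v\Big].
$$

The second square bracket is positive, and the first has the sign of $u_*-v$. ∎

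We now connect these functions with the stochastic network. Constants $C,c>0$ may depend on $\beta,\gamma,\tau$ and on the data of a statement, but not on $U,\alpha,\delta,N$ or the initial state. For a function on sites, $\|f\|=\langle f^2\rangle^{1/2}$; for a matrix, $\|\cdot\|$ is the operator norm. We set

$$
K=\lceil U^{-2}\rceil,\qquad\vartheta=U+\alpha^{1/3},
$$

and take $\alpha$ so small that $K\le\sqrt\ell$.

We use nets and the inequalities of Hoeffding, Bernstein and Chernoff in their textbook forms (Vershynin, 2018). Uniform estimates like the next one are customary at small load (Newman, 1988; Bovier and Gayrard, 1998).

**Lemma 2.** *Fix $R$ and finitely many bounded Lipschitz functions $f$. For small $\alpha$, the following hold with probability tending to one over the patterns. For every unit vector $v$ and every set $S$ of $pN$ sites,*

$$
\langle1_S(\epsilon\cdot v)^2\rangle\le C[\alpha+p\log(e/p)], \tag{7}
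$$

*with $C$ absolute. For every function $0\le k\le1$ on sites,*

$$
\langle k\,(\epsilon\cdot v)^2\rangle\le C(\alpha+\langle k\rangle^{1/3}). \tag{8}
$$

*For all $|m|\le R$, the vector $\langle f(\epsilon\cdot m)\epsilon\rangle$ and the matrix $\langle f(\epsilon\cdot m)\epsilon\epsilon^T\rangle$ are within $C\alpha^{1/3}$ of their $\mathsf E$-averages.*

*Proof.* Since $\mathsf E e^{(\epsilon\cdot v)^2/4}\le\sqrt2$, the sum $\sum_{j\in S}(\epsilon_j\cdot v)^2$ exceeds $z$ with probability at most $2^{pN/2}e^{-z/4}$. A union bound over the at most $(e/p)^{pN}$ sets of each size and a $\frac12$-net of the sphere with at most $5^M$ points gives (7). Applying (7) to $\{k>\langle k\rangle^{1/2}\}$ and to the set of all sites gives (8).

For fixed $m$, $v$ and $i\in\{1,2\}$, Bernstein's inequality shows that $\langle f(\epsilon\cdot m)(\epsilon\cdot v)^i\rangle$ deviates from its mean by $\alpha^{1/3}$ with probability at most $2e^{-c\alpha^{2/3}N}$. Take an $\alpha$-net for $m$ and a $\frac14$-net for $v$, with at most $e^{C\ell M}$ pairs in all. By (8) and Cauchy–Schwarz, moving $m$ by $\alpha$ changes the averages by at most $C\alpha^{1/3}$. ∎

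From now on the patterns satisfy Lemma 2. In particular, $\|\epsilon\cdot v\|\le C|v|$ and $|\langle\epsilon f\rangle|\le C\|f\|$. All overlap vectors therefore lie in a fixed ball, whose radius we take as $R\ge1+\tau$.

Next consider one synapse. Put $q=1-1/\tau$ and $p_k=q^{k-1}$ for $k\ge1$, or $q=p_k=0$ if $\tau=0$. In both cases $\sum_kp_k=\tau$. Let $q_1=\max(q,\frac12)$. Given rates $r_t$, define

$$
\bar F_{t+1}=q\bar F_t+\frac1\tau+r_t,\qquad\bar x_{t+1}=\bar x_t+U\Big[\frac{1-\bar x_t}\gamma-\bar x_t\bar F_tr_t\Big], \tag{9}
$$

with $\bar F\equiv1$ if $\tau=0$.

**Lemma 3.** *Feed a synapse with independent spikes of means $r_t$, and start (2) and (9) from the same deterministic values. For small $U$, uniformly in $t$ and $1\le k\le t$,*

$$
Ey(t)=\bar x_t\bar F_tr_t+O(U),\qquad\frac{\partial Ey(t)}{\partial r_t}=\bar x_t\bar F_t+O(U),\qquad\frac{\partial Ey(t)}{\partial r_{t-k}}=\bar x_tr_tp_k+O(U).
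$$

*Switching $s(t-k)$ from $0$ to $1$ changes $x(t)$ by $O(U)$ and $F(t)$ by $p_k+O(U)$.*

*Proof.* Dropping the term $UFs$ from (2) changes $F$ by at most $U\tau(1+\tau)$ and makes its recursion linear. Hence $EF(t)=\bar F_t+O(U)$, and the switch changes $F(t)$ by $p_k+O(U)$. This change is also at most $q_1^{k-1}$ in modulus, because each step multiplies it by $q-Us$. The change in $x(t)$ is at most $U$ times the summed absolute changes of $Fs$, hence $O(U)$.

Decomposing $x(t)$ and $F(t)$ into martingale increments over the spikes now bounds their covariance by $CU\sum_kq_1^{k-1}$. As $s(t)$ is independent of both, $Ey(t)=r_t[\bar F_tEx(t)+O(U)]$. Thus $Ex$ obeys (9) with error $O(U^2)$ per step. That recursion contracts by a factor at most $1-U/\gamma$, so $Ex(t)=\bar x_t+O(U)$.

Finally, $Ey(t)$ is affine in each rate, and its slope is the mean effect of the corresponding switch. ∎

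We will need one consequence of (9). Given fields $h_j$, the difference $\chi_t=\bar x_t-X(h)$ satisfies, at each site,

$$
\chi_{t+1}=[1-U/\gamma-U\varphi(h)]\chi_t-Uf_t,\qquad f_t=\bar x_t[\bar F_tr_t-\varphi(h)]. \tag{10}
$$

Summing the geometric series in (9) and (10), we find that if $\|r_{t'}-r(h)\|\le\delta$ for $t-K/3\le t'\le t$, then

$$
\|\bar F_t-1-\tau r(h)\|+\|\chi_t\|\le C(\delta+U). \tag{11}
$$

To separate drift from noise, fix $x_j(0)$ and $F_j(0)$, and let the $s_j(0)$ be independent, possibly deterministic. We also allow the firing probabilities to be prescribed during some initial steps. Generate each spike by comparing its probability with an independent uniform variable $\Omega_j(t)$.

For a deterministic sequence $n=(n(t))$ in $\mathbb R^M$, let $y^n$ be the output obtained with the same $\Omega$ when $H_j(t)$ is replaced by $\epsilon_j\cdot n(t)$. The sites are then independent. Define

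$$
\Psi_t(n)=\langle\epsilon\,(2Ey^n(t)-1)\rangle,\qquad Z_t(n)=2\langle\epsilon\,(y^n(t)-Ey^n(t))\rangle .
$$

By Lemma 3,

$$
|\Psi_t(n)-\Psi_t(n')|\le C\sum_{t'<t}|n(t')-n'(t')|. \tag{12}
$$

Let $\hat m$ be the deterministic solution of $\hat m(t)=\Psi_t(\hat m)$. The noise in the true trajectory is $\zeta(t)=m(t)-\Psi_t(m)$.

**Lemma 4.** *For small $\alpha$ and large $N$, with probability at least $1-e^{-M}$,*

$$
|\zeta(t)|\le\ell^2\sqrt\alpha\quad\text{and}\quad|Z_t(\hat m)|\le C\sqrt\alpha\qquad(t\le\ell^2),
$$

$$
|\zeta(t)-Z_t(\hat m)|\le\alpha^{3/5}\qquad(t\le2\sqrt\ell).
$$

*Proof.* Let $\mathcal N$ consist of the sequences $(n(t))_{t\le\ell^2}$ with values in an $\alpha^2$-net of the ball of radius $R$. Then $\log|\mathcal N|\le C\ell^3M$.

Call site $j$ *ambiguous* for $n$ if $|\Omega_j(t+1)-r(\epsilon_j\cdot n(t))|\le C_1\alpha$ for some $t\le\ell^2$. These events are independent over $j$ and have probability $O(\ell^2\alpha)$. By Chernoff's bound, more than $\ell^4M$ of them occur with probability at most $e^{-\ell^4M}$. We may therefore exclude this for all $n\in\mathcal N$.

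Take $n\in\mathcal N$ within $\alpha^2$ of the true trajectory. At most $C\ell^2\alpha^2N$ sites ever have $|\epsilon_j\cdot(m(t)-n(t))|>\alpha$. If $C_1$ is large enough, (3) shows that every other unambiguous site has $y_j=y_j^n$ throughout. By (7), Cauchy–Schwarz and (12),

$$
|\zeta(t)-Z_t(n)|\le\ell^5\alpha. \tag{13}
$$

For fixed $n$ and unit $v$, Hoeffding's inequality gives $P[v\cdot Z_t(n)>z]\le e^{-cNz^2}$. Union bounds over $t$ and a $\frac12$-net of $v$, with and without a union over $\mathcal N$, give the first two estimates.

By (12), $|m(t)-\hat m(t)|\le(1+C)^t\ell^2\sqrt\alpha$. For the last estimate it thus suffices to consider $n\in\mathcal N$ within $\alpha^{2/5}$ of $\hat m$ up to time $2\sqrt\ell$. For such $n$, the site average of $P[y^n_j(t)\ne y_j^{\hat m}(t)]$ is at most $C\ell\alpha^{2/5}$.

Fix a unit vector $v$. By (7), at most $M$ sites have $|\epsilon_j\cdot v|>C_2\sqrt\ell$ if $C_2$ is large, and they contribute at most $C\alpha\sqrt\ell$ to $v\cdot[Z_t(n)-Z_t(\hat m)]$. The other terms are independent, centred and bounded by $C\sqrt\ell/N$. Their total variance is at most $C\ell^2\alpha^{2/5}/N$. By Bernstein's inequality their sum is at most $C\ell^3\alpha^{7/10}$ in modulus, except with probability $2e^{-\ell^4M}$. A union bound and (13) finish the proof. ∎

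The next result is the main analytical step. Linear instability alone does not prove escape, because the error of the mean-field description is as large as the noise that should start the escape. We remove this error by comparing two copies of the network.

**Proposition 1.** *For every $\kappa>0$ there are $\delta,C_0,c>0$ such that the following holds for slow recovery and small load. From every initial state whose overlap vector $m^\circ$ satisfies*

$$
|\Phi(m^\circ)-m^\circ|\ge\kappa\qquad\text{or}\qquad D(m^\circ)\ge1+\kappa,
$$

*the network rests at time $0$ with probability at most $e^{-cM}$.*

*Proof.* Put $L=\lceil C_0\ell\rceil$, $h_j=\epsilon_j\cdot m^\circ$ and $\nu=(\delta+U)^{1/3}+\alpha^{1/3}$. Call a sequence *confined* if it stays within $\delta$ of $m^\circ$ up to time $L$. Confined sequences form a convex set.

*Step 1: linearization.* Let $n$ be confined and $K\le t\le L$. By (11) and Lemmas 2 and 3, $\Psi_t(n)=\Phi(m^\circ)+O(\nu)$. Together with Lemma 4, this settles the case $|\Phi(m^\circ)-m^\circ|\ge\kappa$. Assume from now on that $D(m^\circ)\ge1+\kappa$.

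With all functions evaluated at $\epsilon\cdot m^\circ$, let

$$
A=2\mathsf E[r'X(1+\tau r)\,\epsilon\epsilon^T],\qquad B=2\mathsf E[r'Xr\,\epsilon\epsilon^T],\qquad J_1=A,\quad J_k=p_{k-1}B\ \ (k\ge2), \tag{14}
$$

except that $B=0$ if $\tau=0$. Then $0\preceq B\preceq A$ and $\sum_kJ_k=A+\tau B=J(m^\circ)$. The chain rule gives

$$
\frac{\partial\Psi_t}{\partial n(t-k)}=2\Big\langle r'(\epsilon\cdot n(t-k))\,\frac{\partial Ey(t)}{\partial r_{t-k+1}}\,\epsilon\epsilon^T\Big\rangle .
$$

By Lemma 3 and (11), the scalar coefficient differs from the one defining $J_k$ by a bounded function whose mean modulus is $O(\delta+U)$. Lemma 2 therefore yields, uniformly in $k$,

$$
\|\partial\Psi_t/\partial n(t-k)-J_k\|\le C\nu. \tag{15}
$$

*Step 2: a circle free of spectrum.* For $|z|\ge1$ define

$$
G(z)=z\Big(I-\sum_kJ_kz^{-k}\Big)=zI-A-\frac B{z-q}.
$$

The diagonal entries of $A$ share a value $A_0$, and those of $B$ share a value $B_0$. The products $\epsilon^\mu\epsilon^{\mu'}$ with $\mu<\mu'$ are orthonormal, so Bessel's inequality bounds the Hilbert–Schmidt norms:

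$$
\|A-A_0I\|_{HS}+\|B-B_0I\|_{HS}\le C. \tag{16}
$$

The function $G_0(z)=z-A_0-B_0/(z-q)$ has slope between $1$ and $C$ on $[1,\infty)$, and $G_0(1)=1-D(m^\circ)\le-\kappa$. Hence there is a constant $c_1>0$ such that $G_0\le-\kappa/2$ on $[1,1+3c_1]$, and $G_0$ has a root $\lambda\in[1+3c_1,C]$. We take $C_0=1+1/\log(1+c_1)$.

On $[1+c_1,1+2c_1]$, the ordered eigenvalues of $G$ increase with slope at least one. By (16), all but at most $C$ of them are below $-\kappa/4$ at the right end, and hence throughout. Each of the others lies in $[-c,c]$ on a set of length at most $2c$. So some $\rho$ in this interval has $\|G(\rho)^{-1}\|\le C$.

Also $-G(-\rho)\succeq I$, since $B\preceq A$. For nonreal $z$, the imaginary part of $G(z)$ is $\operatorname{Im}z\,(I+B/|z-q|^2)$, so $\|G(z)^{-1}\|\le1/|\operatorname{Im}z|$. As $G$ is Lipschitz on the circle, these three bounds give

$$
\|G(z)^{-1}\|\le C\qquad(|z|=\rho). \tag{17}
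$$

*Step 3: two copies.* Run copies $m$ and $m'$ that share $\Omega$ up to time $K$ and use independent $\Omega$ afterwards. By conditional independence and Jensen's inequality,

$$
P[m\text{ is confined}]^2\le P[\text{both are confined}].
$$

Suppose that both are confined and satisfy the estimates of Lemma 4. For $1\le t\le L-K$ put

$$
\Delta(t)=m(K+t)-m'(K+t),\qquad W(t)=Z_{K+t}(\hat m)-Z'_{K+t}(\hat m),
$$

and set both to zero at other times. Let $S(t)=\Delta(t)-\sum_kJ_k\Delta(t-k)$.

By (15) and Lemma 4, for $t\le L-K$ the difference $|S(t)-W(t)|$ is at most $C\nu\sum_{k\ge1}|\Delta(t-k)|$ plus a noise term. That term is at most $2\alpha^{3/5}$ for $t\le\sqrt\ell$, and at most $C\ell^2\sqrt\alpha$ later. For $t>L-K$ we have $|S(t)|\le C$, while $\rho^{-(L-K)}\le\alpha$. In the norm $\|S\|_\rho^2=\sum_t\rho^{-2t}|S(t)|^2$, Young's inequality gives

$$
\|S-W\|_\rho\le C\nu\|\Delta\|_\rho+o(\sqrt\alpha)\qquad(\alpha\to0).
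$$

Write $\tilde S(z)=\sum_tS(t)z^{-t}$, so that $\tilde S=z^{-1}G\tilde\Delta$. Parseval's identity and (17) give $\|\Delta\|_\rho\le C\|S\|_\rho$. Since $\|W\|_\rho\le C\sqrt\alpha$, for small $\nu$ we obtain

$$
\|\Delta\|_\rho\le C\sqrt\alpha,\qquad\|S-W\|_\rho\le(C\nu+o(1))\sqrt\alpha .
$$

Let $\Pi$ project onto the orthogonal complement of those eigenvectors of $A-A_0I$ and $B-B_0I$ whose eigenvalues exceed $\nu$ in modulus. By (16), its codimension is at most $C/\nu^2$. Since $G_0(\lambda)=0$, we have $\|\Pi G(\lambda)\|\le C\nu$. Since $\lambda\ge\rho+c_1$, Cauchy–Schwarz bounds any transform at $\lambda$ by $C\|\cdot\|_\rho$. Consequently

$$
|\Pi\tilde W(\lambda)|\le(C\nu+o(1))\sqrt\alpha. \tag{18}
$$

*Step 4: the noise is not that small.* We have $\tilde W(\lambda)=2\langle\epsilon V\rangle$, where

$$
V_j=\sum_{t=1}^{L-K}\lambda^{-t}\big[y_j^{\hat m}(K+t)-y_j'^{\,\hat m}(K+t)\big].
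$$

The $V_j$ are independent, centred and bounded by $C$. By (2),

$$
x_j(t)\ge\frac{1-(1-U/\gamma)^t}{1+\gamma(1+\tau)},
$$

so $x_j(K+1)\ge c$. By the last assertion of Lemma 3, switching on the spike at time $K+1$ in the first copy raises $V_j$ by at least $c/\lambda-CU$, which is bounded below for small $U$. At least half of the sites have $|\epsilon_j\cdot\hat m(K)|\le C$. At those sites this spike has variance at least $c$, and so $\operatorname{Var}V_j\ge c$. For large $N$,

$$
E|\Pi\tilde W(\lambda)|^2=\frac4{N^2}\sum_j|\Pi\epsilon_j|^2\operatorname{Var}V_j\ge\frac c{N^2}\Big(\frac{NM}2-\frac{CN}{\nu^2}\Big)\ge c\alpha .
$$

A convex $1$-Lipschitz function of independent, uniformly bounded variables deviates from its median by $z$ with probability at most $4e^{-cz^2}$ (Talagrand, 1995). Here $|\Pi\tilde W(\lambda)|$ is convex in $V$, with Lipschitz constant $C/\sqrt N$. It therefore exceeds $c\sqrt\alpha$ except with probability $4e^{-cM}$, where $c$ does not depend on $\nu$.

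For small $\delta$, $U$ and $\alpha$, this contradicts (18). Thus both copies are confined with probability at most $2e^{-M}+4e^{-cM}$. ∎

We turn to stability. A *cue* for $m^*$ imposes firing probabilities $r_j^c$ at times $0,\dots,K$, starting from any synaptic state, after which the network runs freely.

The network **holds** $m^*$ if there are $\delta_0,C>0$ with the following property. For slow recovery and small load, every cue with $\|r^c-r(\epsilon\cdot m^*)\|\le\delta_0$ gives, with probability at least $1-e^{-M/3}$,

$$
|m(t)-m^*|\le C\vartheta\qquad\text{for }2K\le t\le e^{M/2}. \tag{19}
$$

In particular, a fixed fraction of the cue may be corrupted arbitrarily. Since $\vartheta$ can be made small compared with any $\delta$, a held state is a resting state.

**Proposition 2.** *Let $m^*$ have a fixed finite list of nonzero coordinates, with $\Phi(m^*)=m^*$ and $\|J(m^*)\|<1$. Then the network holds $m^*$, uniformly over the positions and signs of these coordinates.*

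*Proof.* Put $h_j=\epsilon_j\cdot m^*$ and $\Delta(t)=m(t)-m^*$. Run (9) along the true trajectory, with $r_t=r^c$ during the cue and $r_t=r(\epsilon\cdot m(t-1))$ afterwards. Restarting (9) from the true state at time $t-K$ changes its values at time $t$ by $O(U)$. Apply Lemmas 2–4 to each window $[t-K,t]$. With the required probability, for all $K\le t\le e^{M/2}$,

$$
\Delta(t)=P_t+2\langle\epsilon f_t\rangle+O(\vartheta),\qquad P_t=2\langle\epsilon\,\varphi(h)\chi_t\rangle, \tag{20}
$$

with $\chi$ and $f$ as in (10). The rest of the proof is deterministic. Let

$$
\mathcal E_t=\max\{\|\chi_t\|,\ \|\bar F_t-1-\tau r(h)\|,\ \|r_t-r(h)\|\},
$$

so that $|\Delta(t)|\le C(\mathcal E_t+\vartheta)$.

*Claim.* There are $C_3$ and $\rho_0$ with the following property for $C_3\vartheta\le\rho\le\rho_0$. If $\mathcal E\le\rho$ at some time $t_0\ge K$, then $\mathcal E\le C_3\rho$ from then on, and $\mathcal E\le\rho/2$ after $C_3/U$ further steps.

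Move the time origin to $t_0$, and assume inductively that $\mathcal E\le\eta:=C_3\rho$ up to time $t$. Below, $o(1)$ tends to zero with $\eta$, $U$ and $\alpha$, and $C$ does not depend on $C_3$. Expanding the linear recursion for $\bar F$, and using (8) for the products of small terms, gives

$$
\Big\|f_t-\sum_{k=1}^te_k\,\epsilon\cdot\Delta(t-k)\Big\|\le o(1)\eta+C\rho q_1^t.
$$

Here $e_1=r'X(1+\tau r)$ and $e_k=r'Xr\,p_{k-1}$ for $k\ge2$, evaluated at $h$. Their sum is $e_*=X(h)\varphi'(h)$. With $J_k$ defined by (14) at $m^*$, equation (20) becomes

$$
\Delta(t)=\sum_{k=1}^tJ_k\Delta(t-k)+P_t+O(\vartheta+o(1)\eta+\rho q_1^t).
$$

The $J_k$ are positive semidefinite, so $\|\sum J_kz^{-k}\|\le\|\sum J_k|z|^{-k}\|$. This is at most $1-c$ for $|z|\ge q_2$, with some $q_2\in(q_1,1)$. By Cauchy's estimate, the coefficients of $(I-\sum J_kz^{-k})^{-1}$ are $O(q_2^k)$. They sum to the positive definite matrix $Q=(I-J(m^*))^{-1}$.

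Since $P_0=O(\rho)$ and $P$ changes by $O(U)$ per step, we get

$$
|\Delta(t)-QP_t|+\|f_t-e_*\,\epsilon\cdot QP_t\|\le C\mathcal R_t,\qquad\mathcal R_t=\vartheta+o(1)\eta+\rho q_2^t. \tag{21}
$$

Now let $\mathcal V_t=\langle\varphi(h)\chi_t^2/e_*\rangle$. This is comparable to $\|\chi_t\|^2$, because $h$ takes finitely many values. By (10) and (21),

$$
\mathcal V_{t+1}\le(1-U/\gamma)\mathcal V_t-U\,P_t\cdot QP_t+CU\sqrt{\mathcal V_t}\,\mathcal R_t+CU^2\eta^2 .
$$

Discard the nonpositive second term. Bound the third by $U\mathcal V_t/(2\gamma)+CU\mathcal R_t^2$, and sum over time. This bounds $\chi$ up to time $t+1$. Then (21) bounds $\Delta$ up to time $t$, and hence $r_{t+1}$ and $\bar F_{t+1}$. The result is

$$
\mathcal E_{t+1}\le C\rho\,e^{-Ut/(4\gamma)}+C\vartheta+o(1)C_3\rho .
$$

Choosing $C_3$ large, and then $\rho_0$, $U$ and $\alpha$ small, closes the induction and proves the claim.

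By (11), $\mathcal E_K\le C(\delta_0+U)\le\rho_0$ for small $\delta_0$. At most $\log_2(1/U)$ halvings bring $\mathcal E$ down to $O(\vartheta)$, where it remains. They take fewer than $K$ steps, which gives (19). ∎

## 3 Results

We say that the network **rests only near** a set $\mathcal S\subset\mathbb R^M$ if, for every $\eta>0$, there are $\delta,C_0,c>0$ with the following property. For slow recovery and small load, and from every initial state, with probability at least $1-e^{-cM}$,

$$
\operatorname{dist}(m(t),\mathcal S)\le\eta\quad\text{at every time }t\le e^{cM}\text{ at which the network rests.}
$$

When $\mathcal S$ is empty, we say that the network **never rests**.

By Proposition 1, the Markov property and a union bound over $t$, it is enough to examine, for small $\kappa$, the vectors with

$$
|\Phi(m)-m|<\kappa,\qquad D(m)<1+\kappa. \tag{22}
$$

**Theorem 1 (minimum overlap).** *Let $\beta,\gamma>0$, with or without facilitation. For slow recovery and small load, the network rests only near the set of vectors that have at most $(g/b_*)^2$ nonzero coordinates, each of modulus at least $b_*$.*

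*Proof.* Fix $0<b_0<b_*$, and let $m$ satisfy (22) with $|m|\le R$. If $|m^\mu|\le b_0$, the variable $\Gamma$ in (4) is positive. By Chebyshev's inequality, its first argument lies in $[-2R,2R]$ with probability at least $3/4$. By compactness, its mean is therefore at least some $\kappa_0>0$ that does not depend on $m$ or $M$.

For $\kappa\le\kappa_0/2$, the bracket in (4) is then at most $1-\kappa_0/2$. Hence $|m^\mu|\le(2/\kappa_0)|m^\mu-\Phi^\mu(m)|$, and

$$
\sum_{\mu:\,|m^\mu|\le b_0}(m^\mu)^2\le(2\kappa/\kappa_0)^2. \tag{23}
$$

Since $|m|\le g+\kappa$, at most $(g+\kappa)^2/b_0^2$ coordinates exceed $b_0$ in modulus. Take $b_0$ close to $b_*$, and then $\kappa$ small. ∎

Inequality (23) controls the total weight of the small overlaps. It therefore excludes spin-glass states, whose overlap is spread over many patterns, and also states that add such a component to a memory or a mixture. Finite mixtures are excluded too when two overlaps of size $b_*$ cannot coexist.

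Write $\mathbf e_\mu$ for the coordinate vectors, and let

$$
\mathcal A=\{a\ge0:\ \psi(a)=a,\ d(a)\le1\}.
$$

**Lemma 5.** *Suppose that $2b_*>g$, or that $\tau=0$ and $2b_*>g\tanh(2\beta b_*)$. For slow recovery and small load, the network rests only near $\{\pm a\mathbf e_\mu:a\in\mathcal A,\ \mu\le M\}$. It holds each of these states for which $d(a)<1$.*

*Proof.* Choose $b_0<b_*$ so that the hypothesis still holds with $b_0$ in place of $b_*$. Suppose that $m$ satisfies (22) and has two coordinates above $b_0$ in modulus. By symmetry we may assume $m^1,m^2>b_0$.

Put $p=m^1+m^2$ and $S=\sum_{\mu>2}\epsilon^\mu m^\mu$. Then

$$
p-2\kappa\le\Phi^1+\Phi^2=\tfrac12\mathsf E[\psi(S+p)-\psi(S-p)]\le g.
$$

If $\tau=0$, then (6) gives $Y(h+p)-Y(h-p)\le g\tanh\beta p$, so the last bound improves to $g\tanh\beta p$. The function $p-g\tanh\beta p$ is convex on $p\ge0$ and vanishes at $0$. Since $p>2b_0$, both cases are contradictory for small $\kappa$.

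By (23), $m$ is thus within $C\kappa$ of some $\pm a\mathbf e_\mu$ with $a\ge0$. It follows that $|\psi(a)-a|\le C\kappa$ and $d(a)\le1+C\kappa$. By compactness, $a$ is close to $\mathcal A$ when $\kappa$ is small, and no such $a$ exists if $\mathcal A$ is empty.

Finally, $\Phi(a\mathbf e_\mu)=\psi(a)\mathbf e_\mu$ and $J(a\mathbf e_\mu)=d(a)I$, so Proposition 2 applies. ∎

In the state $a\mathbf e_\mu$, each neuron agrees with $\xi^\mu$ with probability $(1+\tanh\beta a)/2$. For $a>0$ we call the states $\pm a\mathbf e_\mu$ the *memories*.

**Theorem 2 (depression).** *Let $\tau=0$ and $\gamma>0$. Put $g=1/(1+\gamma)$ and $c_\gamma=(g+1/g)/2$, and let $u_*>0$ solve $\sinh u_*/u_*=1+\gamma/2$. Define*

$$
\beta_0=\frac{c_\gamma+1}{1+g},\qquad\beta_1=\frac{c_\gamma+\cosh u_*}{1+g},\qquad\beta_2=\frac{2\cosh u_*}{1+g}.
$$

*Then $\beta_0<\beta_1<\beta_2$, and the following hold for slow recovery and small load.*

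(a) *If $\beta<\beta_0$, the network holds $m=0$ and rests only near it.*

(b) *If $\beta_0<\beta<\beta_1$, the network never rests.*

(c) *If $\beta_1<\beta<\beta_2$, the network holds all $2M$ memories $\pm a\mathbf e_\mu$, where $a$ is the largest root of $\psi(a)=a$, and rests only near them.*

*Proof.* Clearly $\beta_0<\beta_1$. For $v=\log(1+\gamma)$ we have $\sinh v/v<\cosh v=c_\gamma<1+\gamma/2$. Hence $v<u_*$, so $c_\gamma<\cosh u_*$ and $\beta_1<\beta_2$.

By Lemma 1(b), the second hypothesis of Lemma 5 reads $\beta g<u_*\coth u_*$, which is $\beta<\beta_2$. It remains to find $\mathcal A$.

By (6), $d(0)=\beta/\beta_0$, which decides whether $0\in\mathcal A$. For $a>0$ we have $\Gamma(0,a)=d(a)-\psi(a)/a$. A positive root therefore has $d(a)>1$ if $a<b_*$, and $d(a)<1$ if $a>b_*$.

On $[b_*,\infty)$ we have $\psi'(a)<d(a)\le\psi(a)/a$. So $\psi(a)/a$ decreases strictly from $d(b_*)=\beta/\beta_1$ to $0$. This interval contains no root if $\beta<\beta_1$. If $\beta>\beta_1$ it contains exactly one, which is larger than $b_*$. ∎

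The succession of phases (a)–(c) is familiar from networks with a single pattern (Pantic et al., 2002; Torres et al., 2007). What is new is that the list of resting states is complete at extensive load.

For $\gamma=1$ the window (c) is approximately $0.285<T<0.387$. For $\gamma=9$ it is approximately $0.27<T/g<0.43$. In the second case even the rescaled temperature is in the range where the classical theory gives stable mixtures for static synapses.

**Theorem 3 (depression and facilitation).** *Fix $\Theta>0$, and let $\beta g=\Theta\Lambda$. Suppose that $\gamma(1+\tau)$ is sufficiently large, depending only on $\Theta$. The following hold for slow recovery and small load.*

(a) *If $\Theta<1/2$, the network never rests.*

(b) *If $1/2<\Theta<1$, the network holds $2M$ memories $\pm a\mathbf e_\mu$ and rests only near them. Here $a/g\to1$ as $\Lambda\to\infty$.*

(c) *If $\Theta>1$, the network holds a symmetric mixture of any three patterns.*

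(d) *In case (b), suppose that $g\le1$, fix $m_0\in(0,1]$, and let $\gamma(1+\tau)$ be large depending also on $m_0$. Start from $x_j=F_j=1$, with the $s_j(0)$ agreeing with $\xi_j^\mu$ independently with probability $(1+m_0)/2$. Then the free dynamics satisfies (19) with $m^*=a\mathbf e_\mu$, with probability at least $1-e^{-M/3}$.*

*Proof.* Here $o(1)$ refers to $\Lambda\to\infty$. By (5), $w(0)\ge e^{\Lambda/2}$. Hence $\gamma Y(h)=1-o(1)$ uniformly for $h\ge0$, and $\Theta\Lambda\le\beta/\gamma\le2\Theta\Lambda$. Also by (5),

$$
d(h)\ge\beta Y(-h)\ge\Theta\Lambda\,\gamma Y(-h)\qquad(h\ge0). \tag{24}
$$

Given $\Theta'>1$, put $a_1=\Theta'\Lambda/(2\beta)=g\Theta'/(2\Theta)$. For $h\ge a_1$ we have $w(-2\beta h)\le e^{-(\Theta'-1)\Lambda/2}$ and $1-r(h)\le e^{-\Lambda}$. Therefore, uniformly for $h\ge a_1$,

$$
\psi(h)=(1-o(1))g,\qquad d(h)\le\frac{4\beta}\gamma\big[e^{-\Lambda}+e^{-(\Theta'-1)\Lambda/2}\big]=o(1). \tag{25}
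$$

If $\Theta<1$, Lemma 1(c) gives $2b_*\ge g/\Theta>g$, so Lemma 5 applies.

(a) Every root $h\ge0$ of $\psi(h)=h$ has $2\beta h\le2\beta g<\Lambda$. Thus $\gamma Y(-h)\ge1/2$, and $d(h)>1$ by (24). So $\mathcal A$ is empty.

(b) Choose $1<\Theta'<2\Theta$. By (25) and $\psi'<d$, there is exactly one root $a\ge a_1$. It satisfies $a=(1-o(1))g$ and $d(a)<1$. Any root $h\in[0,a_1)$ has

$$
\gamma Y(-h)=\gamma Y(h)-\gamma h\ge1-\frac{\Theta'}{2\Theta}-o(1),
$$

so $d(h)>1$ by (24). Hence $\mathcal A=\{a\}$.

(c) Choose $1<\Theta'<\Theta$, so that $a_1<g/2$. The vector $h(\mathbf e_1+\mathbf e_2+\mathbf e_3)$ is fixed by $\Phi$ when $4h=\psi(h)+\psi(3h)$. By (25), this equation has a solution in $(a_1,g/2)$. There $\|J\|\le\max\{d(h),d(3h)\}<1$, and Proposition 2 applies.

(d) Keep the notation of (b). Feed two synapses, initially at rest, with rates $r_0^\pm=(1\pm m_0)/2$ and $r_t^\pm=r(\pm A_{t-1})$, where $A_t=Ey^+(t)-Ey^-(t)$. Thus $A_0=m_0$. For $n(t)=A_t\mathbf e_\mu$, Lemma 2 gives $\Psi_t(n)=n(t)+O(\alpha^{1/3})$. By (12) and Lemma 4,

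$$
|m(t)-A_t\mathbf e_\mu|\le U\qquad(t\le K)
$$

once $\alpha$ is small. By Lemma 3, we may compute $A_t$ from (9) with error $O(U)$.

We first show by induction that $A_t\ge a_1$ for $t\ge1$. We have $r_1^-\le1/(2\beta m_0)=o(g)$. The inductive hypothesis gives $r^-_{t'}\le r(-a_1)$ for $2\le t'\le t$, so $\bar F_t^-\le3+\tau r(-a_1)$. The output of the minus synapse is thus at most $\max\{2r_1^-,3\varphi(-a_1)\}=o(g)$.

The plus synapse has rates $1-o(1)$ from time $1$ on. For $t\le U^{-1/2}$ it has $\bar x\ge1-C\sqrt U$ and $\bar F\ge1\ge g$. Later it has $\bar x\ge1/[1+\gamma(1+\tau)]$ and $\bar F\ge(1-o(1))(1+\tau)$. For small $U$, therefore, $A_t\ge(1-o(1))g\ge a_1$.

Next suppose that, from some time on, $A_t$ lies in $I=[a-\rho,a+\rho]\cap[a_1,\infty)$. The recursions (9) are monotone in each argument. So from $U^{-3/2}$ steps later,

$$
A_t=X(h_1)\varphi(h_2)-X(-h_3)\varphi(-h_4)+O(U)\qquad\text{for some }h_1,\dots,h_4\in I.
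$$

The main term equals $a$ when all $h_i=a$. By (5) and $X(h_1)\varphi(h_2)\le4/\gamma$, each of its four partial derivatives is, in modulus, at most four times the bound on $d$ in (25). Each is thus at most $1/8$, and $|A_t-a|\le\rho/2+CU$.

After $O(\log(1/U))$ repetitions, $|A_t-a|\le CU$ for $K/2\le t\le K$. By (11), $\mathcal E_K\le CU$, and the proof of Proposition 2 applies from time $K$. ∎

Thus, for strong depletion, the window is

$$
\Lambda/2<\beta g<\Lambda,
$$

and neither end can be improved at leading order. Pure depression reaches large $\Lambda$ only at the price of a small steady efficacy $g$. Facilitation removes this price: the choice $\gamma=\tau/(1+\tau)$ gives the balance $g=1$, while $\Lambda\sim\frac12\log\tau$.

Finally, we check that no choice of temperature has the same effect with static synapses. For $\beta\le1$ the equation $a=\tanh\beta a$ has no positive root, so only $\beta>1$ is of interest.

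**Proposition 3.** *Let $x_j\equiv F_j\equiv1$ and $\beta>1$. There is $a_s>0$ such that, at small load, some initial states remain within $\alpha^{1/6}$ of*

$$
m^\circ=a_sM^{-1/2}(1,\dots,1)
$$

*for $c\alpha^{-1/6}$ steps, with probability tending to one. Hence, for any $\delta$ and $C_0$ and sufficiently small load, the network has a resting state at a distance of at least $a_s/2$ from every memory.*

*Proof.* Now $\psi(h)=\tanh\beta h$, and $J$ is the Jacobian of $\Phi$. Let $z$ be a standard Gaussian variable, and let $a_s>0$ solve $a_s=E[z\tanh(\beta a_sz)]$. By symmetry and the central limit theorem, $|\Phi(m^\circ)-m^\circ|\to0$ as $M\to\infty$.

Gaussian integration by parts gives $D(m^\circ)\to\beta E\cosh^{-2}(\beta a_sz)=1$. The eigenvalue of $J(m^\circ)$ along $m^\circ$ tends to $\beta E[z^2\cosh^{-2}(\beta a_sz)]$, which is at most $1$ because the two factors are negatively correlated. The other eigenvalues coincide by symmetry, and the trace is $MD(m^\circ)$. Hence $\|J(m^\circ)\|\to1$.

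Draw the initial spikes with probabilities $r(\epsilon_j\cdot m^\circ)$, and put $\rho_t=|m(t)-m^\circ|$. Lemmas 2 and 4 also apply to static synapses. Since $J$ is Lipschitz, they give $\rho_0\le C\alpha^{1/3}$ and

$$
\rho_{t+1}\le\rho_t+C\rho_t^2+C\alpha^{1/3}.
$$

While $\rho_t\le\alpha^{1/6}$, each step adds at most $2C\alpha^{1/3}$. ∎

## 4 Discussion

Steady-state theories describe a dynamic synapse by its transfer function $\psi$. A depressing synapse also has a second, larger gain $d$, which acts on perturbations faster than its recovery. Identity (4) shows that a steady state containing any small nonzero overlap has mean fast gain above one. At extensive load almost every pattern direction then amplifies thermal noise, and the network moves on.

In the regime studied here, spin-glass solutions of the steady-state equations are therefore not resting states at any positive temperature. Inside the windows of Theorems 2 and 3, rest itself certifies that a stored pattern, or its reverse, has been retrieved. This realizes the proposal of Parisi (1986) with symmetric Hebbian weights. It also proves, in this regime and for all states at once, the separation that Murata et al. (2014) observed numerically. To the conclusion of Mejias and Torres (2009) it adds that synapses at their optimal balance can provide a guarantee that static synapses lack.

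The results have definite limits.

- The bounds on $U$ and $\alpha$, and on $\Lambda$ in Theorem 3, are far from realistic values. We do not determine the largest admissible load, and we make no claim of exceeding $\alpha\simeq0.138$.
- The facilitation time is held fixed while recovery becomes slow, so synapses whose facilitation outlasts their depression are not covered.
- The edge $\beta_2$ is sufficient for the absence of mixtures, but we have shown that it is sharp only to leading order for large $\gamma$.
- For moderate facilitation, Lemma 5 reduces the existence of a window to explicit inequalities in two real variables, which we have not verified in general.
- We do not describe the motion of a network that fails to recall. Whether it is periodic or chaotic, and how long it takes to reach a memory, are not settled here.
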